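# Attention Kernels Below the Sampling Floor: Sharp Limits for Isotropic Post-Norm Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer's output ensemble can be closer to its target, in energy distance, than an i.i.d. sample from that target. Hargenrader, Calvello and Chen observed this while comparing four attention kernels on heavy-tailed measures. The expected score cannot fall below one half of the i.i.d. reference. We study how closely their kernels approach this limit for a fixed target, using tokenwise data transformations and isotropic single-head post-norm layers on the two-sphere.

We first let the ensemble size $N$ grow at fixed weights. One log-ELU layer then comes arbitrarily close to $1/2$ for every nondegenerate target with a finite mean. For regular planar read-outs, which include the quantile maps of mirrored Pareto targets, one layer with any of the other three kernels stays a constant above $1/2$. For the same read-outs, the best stack of $L$ softmax layers reaches $1/2+\exp(-\Theta(\sqrt L))$.

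With explicit weights depending on $N$, one log-ELU layer matches the best $N$-point set up to a constant factor. We prove this for the uniform spherical target and for bivariate Student targets of every tail index $a>1$.

## 1 Introduction

A learned map between probability measures is evaluated on finite ensembles, so its error is naturally compared with that of exact independent sampling. Hargenrader, Calvello and Chen [HCC26] use this comparison to study softmax and three slower-growing kernels in post-norm transformers. Several of their models beat the i.i.d. reference, with mean ratios as low as about $0.75$. They explain why this is possible, but not how much sampling noise attention can remove.

We answer that question in a model where each layer has three scalar weights. The answer separates their kernels. Their log-ELU kernel equals $1/(1-s)$ for negative scores $s$. For one choice of weights, layer normalization cancels the attention denominator exactly. What remains is a step of logarithmic repulsion, with the step size that erases density fluctuations to first order. A softmax layer can suppress fluctuations only in a bounded number of frequency octaves.

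### 1.1 Related work

Three lines of research bear on our results.

**Attention on finite ensembles.** Isotropic attention on the sphere is a standard model of normalized transformers [GLPR25]. Bohbot et al. [BLPV25] bound the error between finite and population attention, at the Monte Carlo rate or slower. Adibi et al. [AJGD26] approximate inverse-power interactions with softmax attention through a Laplace identity. Root-exponential rates are classical in rational and exponential-sum approximation [New64, BH05]. Our depth bounds adapt Newman's logarithmic-integral argument and his geometric spacing of scales.

**Repelled samples.** Hawat et al. [HMBL26] introduced a single Coulomb step as a variance reduction method. Their analysis treats a fixed $C^2$ integrand and a Poisson process in dimension at least three. Petrovic et al. [PBD26] test the method numerically on spheres, where that analysis does not apply. The first-order cancellation we use also underlies linearized optimal matching [CLPS14, AST19], and the spherical force field appears in [HPZ18].

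**Low-discrepancy ensembles.** Every $N$-point set on $S^2$ has energy distance at least $cN^{-3/2}$ from the uniform law [Bec84]. Special random and deterministic constructions attain this order [AZ15, BMO26]. Rusch et al. [RKB+24] train graph networks to produce low-discrepancy points. To our knowledge, the optimal energy distance has not previously been obtained by applying an attention layer to i.i.d. inputs.

### 1.2 Contributions

All three contributions concern the fixed-target, isotropic model of Section 3.

- **Kernel separation.** At fixed weights and large $N$, one log-ELU layer can remove an arbitrarily large fraction of the sampling error. For regular read-outs, a single layer with a log-concave kernel cannot.
- **Softmax depth.** In the same limit and for regular read-outs, $\Theta(\log^2(1/\varepsilon))$ softmax layers are necessary and sufficient to leave a fraction $\varepsilon$ of the error. The lower bound does not restrict the size of the weights.
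- **Optimal ensembles.** One log-ELU layer with $N$-dependent weights attains the optimal order of energy distance for spherical and Student targets, with no logarithmic loss.

## 2 Background: Energy distance and the sampling reference

For laws $\mu,\nu$ with finite first moments, the (squared) energy distance is
$$\mathcal E^2(\mu,\nu)=2\mathbb E|X-Y|-\mathbb E|X-X'|-\mathbb E|Y-Y'|,$$
where $X,X'\sim\mu$ and $Y,Y'\sim\nu$ are independent.

Fix a target $\mu_O$ on $\mathbb R^m$ that has a finite first moment and is not a point mass. Let $\delta$ be the mean distance between two independent draws from it. Let $\widehat\mu$ be the empirical measure of $N$ model outputs. Let $\mu_{O,N}$ and $\mu'_{O,N}$ be the empirical measures of two fresh target samples of size $N$. The identities in [HCC26, Appendix H.1] give
$$\frac{\mathbb E\,\mathcal E^2(\widehat\mu,\mu_{O,N})}{\mathbb E\,\mathcal E^2(\mu'_{O,N},\mu_{O,N})}=\frac{1+e_N}{2},\qquad e_N:=\frac N\delta\,\mathbb E\,\mathcal E^2(\widehat\mu,\mu_O).\tag{1}$$
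We call $e_N$ the *excess*. Independent sampling has excess one, and every model has nonnegative excess.

## 3 Methods

### 3.1 Setting

Let $\sigma$ be the uniform probability measure on $S^2$. The tokens $X_1,\dots,X_N$ are i.i.d. with law $\sigma$. Any atomless input law can be brought to this form by a tokenwise transformation. Attention layers produce $Y_1,\dots,Y_N\in S^2$, and we write $\mu_X,\mu_Y$ for the two empirical measures. A measurable *read-out* $T$ with $T_\sharp\sigma=\mu_O$ gives $\widehat\mu=T_\sharp\mu_Y$.

**Definition 1.** A read-out $T:S^2\to\mathbb R^2$, defined almost everywhere, is *regular* if both of the following hold.

1. For some nonempty open $U\subset\mathbb R^2$, the set $T^{-1}(U)$ is open and $T$ maps it diffeomorphically onto $U$.
2. For some $C,\kappa>0$, we have $\mathbb E|T(X)-T(X')|\le C\theta^\kappa$ whenever $(X,X')$ is a uniform pair at angle $\theta$.

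We use two families of read-outs. Appendix A checks that both are regular.

**Quantile maps.** Rescaled height and longitude are independent uniform variables on $(0,1)$. Apply two marginal quantile functions to them, and then an invertible matrix. With Gaussian marginals, or mirrored Pareto marginals of index above one, this produces every target in [HCC26] at a fixed parameter instance.

**Student maps.** For $a>1$ and $s=(1-x_3)/2$, put
$$T_a(x)=\sqrt{s^{-2/a}-1}\;\frac{(x_1,x_2)}{|(x_1,x_2)|}.$$
This extends to a diffeomorphism from the sphere minus its north pole onto $\mathbb R^2$. The target $\eta_a=(T_a)_\sharp\sigma$ is the radial law with $\eta_a(|y|>R)=(1+R^2)^{-a/2}$.

### 3.2 Model architecture

A layer has a positive kernel $g$ and real weights $\beta,\beta_0,\gamma$. With $k(t)=g(\beta t+\beta_0)$ and $\mathrm{LN}(v)=v/|v|$, it computes
$$x_i\longmapsto\mathrm{LN}\left(x_i-\gamma\,\frac{\sum_jk(x_i\cdot x_j)\,x_j}{\sum_jk(x_i\cdot x_j)}\right).\tag{2}$$
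A token is left unchanged if the argument vanishes. This is a single-head post-norm sublayer with affine query and key maps. It can be realized at width four, where centered layer normalization maps onto a two-sphere. Residual scaling is absorbed into $\gamma$.

The population layer must be defined at $\sigma$. We therefore require throughout that
$$\alpha:=\tfrac12\int_{-1}^1k(t)(1-\gamma t)\,dt\neq0.$$

The kernels of [HCC26] are listed below.

| kernel | $g(s)$, $s>0$ | $g(s)$, $s\le0$ | log-concave |
|---|---|---|---|
| softmax | $e^s$ | $e^s$ | yes |
| squared-ELU | $(1+s)^2$ | $e^{2s}$ | yes |
| linear-ELU | $1+s$ | $e^s$ | yes |
| log-ELU | $1+\log(1+s)$ | $(1-s)^{-1}$ | no |

## 4 Results

### 4.1 The log-ELU layer

For $\beta>0$, the *tuned log-ELU layer* has $\beta_0=-\beta$ and $\gamma=\beta/(1+\beta)$. Write $\Pi_x$ for the projection onto $x^\perp$, and define
$$K_\rho(x,y)=\frac{-\Pi_xy}{\rho^2+1-x\cdot y},\qquad u_\rho(x)=\frac1N\sum_jK_\rho(x,X_j).$$

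**Proposition 1.** *With $\rho=\beta^{-1/2}$, the tuned log-ELU layer computes $Y_i=\mathrm{LN}(X_i+u_\rho(X_i))$ exactly. Moreover,*
$$\operatorname{div}_xK_\rho(x,y)=p_\rho(x\cdot y)-1,\qquad p_\rho(t)=\frac{(1+\rho^2)^2-1}{(1+\rho^2-t)^2},\tag{3}$$
*and $x\mapsto p_\rho(x\cdot y)$ is a probability density with respect to $\sigma$.*

*Proof.* All scores are nonpositive, so $k(t)=(1-\gamma)/(1-\gamma t)$. The argument of LN in (2) is thus a positive multiple of
$$\frac1N\sum_j\frac{x-\gamma X_j}{1-\gamma\,x\cdot X_j}=x+u_\rho(x),$$
where we used $1/\gamma=1+\rho^2$. Put $c=1+\rho^2$ and $t=x\cdot y$. Then $K_\rho=\nabla_x\log(c-t)$, and its divergence is
$$\frac d{dt}\left[-\frac{1-t^2}{c-t}\right]=\frac{c^2-1}{(c-t)^2}-1.$$
A divergence integrates to zero, which gives the last claim. ∎

At $\gamma=1$, the first identity is the classical fact that the logarithmic force has a constant radial component; see [DLT02]. Here that component sets the step size.

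### 4.2 Kernel choice at fixed weights

**Theorem 1.** *In the model of Section 3, let $N\to\infty$ with the weights fixed. The constants $c,C>0$ below depend only on $T$.*

1. *For every read-out, one tuned log-ELU layer satisfies $\lim_{\beta\to\infty}\lim_{N\to\infty}e_N=0$.*
2. *If $T$ is regular, every single layer with a log-concave kernel satisfies $\liminf_{N\to\infty}e_N\ge c$.*
3. *If $T$ is regular and $L\ge1$, then*
$$e^{-C\sqrt L}\;\le\;\inf_{L\text{ softmax layers}}\ \lim_{N\to\infty}e_N\;\le\;Ce^{-c\sqrt L}.$$

Appendix B gives the proof. The infimum ranges over all weights, with separate weights in each layer.

### 4.3 Optimal ensembles from one layer

Letting $\beta$ grow with $N$ gives the optimal rate of approach to $1/2$.

**Theorem 2.** *Apply one tuned log-ELU layer with $\beta=N\ge25$.*

1. *For $1<s<2$, we have $\mathbb E\|\mu_Y-\sigma\|_{H^{-s}(S^2)}^2\le C_sN^{-s}$. In particular, $\mathbb E\,\mathcal E^2(\mu_Y,\sigma)\le CN^{-3/2}$.*
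2. *For $a>1$ and the read-out $T_a$, with constants depending only on $a$,*
$$\mathbb E\,\mathcal E^2(\widehat\mu,\eta_a)\asymp\inf_{y_1,\dots,y_N}\mathcal E^2\Big(\frac1N\sum_i\delta_{y_i},\eta_a\Big)\asymp\begin{cases}N^{-3/2},&a>2,\\ N^{-3/2}\log N,&a=2,\\ N^{-2+1/a},&1<a<2.\end{cases}$$

No $N$-point set improves the orders in part 1 [Bec84, HS05]. Appendices C and D prove the theorem.

The main difficulty is that tokens move by about $\sqrt{\log N}$ times their typical spacing. A Taylor expansion at a fixed location therefore loses logarithms. We instead move each test function with the large-scale part of the displacement.

## 5 Conclusion

In the isotropic model, the ratio $1/2$ in (1) is the true limit. One log-ELU layer approaches it, whereas softmax needs depth of order $\log^2(1/\varepsilon)$ to come within $\varepsilon$ for regular read-outs. The advantage comes from the negative branch of log-ELU. Its positive branch is never evaluated.

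**Limitations.** The data transformations depend on the parameter instance. The models of [HCC26] must also infer that instance, so their scores contain an estimation error that is absent here. Our lower bounds concern weights held fixed as $N\to\infty$. They do not cover wider layers, several heads, non-isotropic matrices or feed-forward sublayers. For linear-ELU and squared-ELU we treat only depth one. For mirrored Pareto targets we obtain the limit $1/2$ but no rate in $N$. We make no claim about which weights training finds.

**Future work.** It would be useful to combine the tuned layer with in-context estimation of the instance, and to extend the depth bound to multi-head layers.

## A The energy distance in spherical harmonics

Write $\mu(f)=\int f\,d\mu$. Let $\mathcal H_\ell$ be the spherical harmonics of degree $\ell$, and let $P_\ell$ be the Legendre polynomial. We use the addition theorem, the Funk–Hecke formula, and the standard bounds
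$$|P_\ell|\le1,\qquad1-P_\ell(t)\le\tfrac12\ell(\ell+1)(1-t),\qquad|P_\ell(\cos\theta)|\le\sqrt{\frac2{\pi\ell\sin\theta}}.\tag{4}$$

Define $\iota:\mathbb R^m\to L^2(\mathbb R^m)$ by $\iota(y)(\xi)=c_m(e^{i\xi\cdot y}-1)|\xi|^{-(m+1)/2}$. For a suitable $c_m$ [SR13],
$$\langle\iota(y),\iota(y')\rangle=|y|+|y'|-|y-y'|,\qquad\mathcal E^2(\mu,\mu')=\|(\mu-\mu')(\iota)\|^2.$$
For a signed measure $\nu$ of total mass zero on $\mathbb R^2$, Cauchy–Schwarz in Fourier space gives
$$|\nu(\varphi)|\lesssim\|\nu(\iota)\|\,\|\varphi\|_{\dot H^{3/2}},\qquad\varphi\in C_c^\infty(\mathbb R^2).\tag{5}$$

The layers commute with rotations, so each $Y_i$ is uniform. The quadratic form $f\mapsto\mathbb E|(\mu_Y-\sigma)(f)|^2$ is therefore bounded on $L^2(\sigma)$ and rotation invariant. By Schur's lemma it is diagonal in spherical harmonics. For $\ell\ge1$, its eigenvalue on $\mathcal H_\ell$ is
$$v_\ell=\frac1{N^2}\sum_{i,j}\mathbb E\,P_\ell(Y_i\cdot Y_j).\tag{6}$$
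Put $b_\ell=\sum_f\|\sigma(f\,\iota\circ T)\|^2$, summed over an orthonormal basis of $\mathcal H_\ell$. Applying the quadratic form to each coordinate of $\iota\circ T$ yields
$$e_N=\frac1\delta\sum_{\ell\ge1}b_\ell\,Nv_\ell,\qquad\sum_{\ell\ge1}b_\ell=\delta.\tag{7}$$

**Proposition 2.** *If $T$ is regular, then $b_\ell\gtrsim\ell^{-2}$ and $\sum_{\ell\ge\Lambda}b_\ell\lesssim\Lambda^{-\kappa}$ for $\ell,\Lambda\ge1$.*

*Proof.* Fix a nonzero smooth $\chi\ge0$ with compact support in $T^{-1}(U)$. For a unit vector $f\in\mathcal H_\ell$, write $\chi f=\varphi\circ T$ with $\varphi\in C_c^\infty(U)$. Then $\|\varphi\|_{L^2}\lesssim1$ and $\|\varphi\|_{H^2}\lesssim\ell^2$, so $\|\varphi\|_{H^{3/2}}\lesssim\ell^{3/2}$. Applying (5) to $T_\sharp(f\sigma)$ gives
$$\|\sigma(f\,\iota\circ T)\|\gtrsim\ell^{-3/2}\sigma(\chi f^2).$$
Over a basis, the numbers $\sigma(\chi f^2)$ sum to $(2\ell+1)\sigma(\chi)$. Cauchy–Schwarz proves the first claim.

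For a uniform pair at angle $\theta$,
$$\mathbb E|T(X)-T(X')|=\sum_\ell b_\ell\,(1-P_\ell(\cos\theta)).$$
Take $\theta=\arcsin(1/\Lambda)$. By (4), $1-P_\ell(\cos\theta)\ge1/5$ for $\ell\ge\Lambda$, which proves the second claim. ∎

**Regularity of the examples.** Both families in Section 3.1 are injective and are smooth with invertible derivative on an open set. This gives condition 1.

Each map is singular only on a closed meridian or at a pole. Outside the $d$-neighborhood of that set, its local Lipschitz constant is $O(d^{-C})$ for some $C\ge1$. The neighborhood has measure $O(d)$, and $T\in L^{1+\epsilon}$ for some $\epsilon>0$. For $d\ge\theta$, Hölder's inequality gives
$$\mathbb E|T(X)-T(X')|\lesssim\theta d^{-C}+d^{\epsilon/(1+\epsilon)}.$$
Taking $d=\theta^{1/(2C)}$ for $\theta\le1$ proves condition 2.

## B Fixed weights

### B.1 The linear response

The *multiplier* of a layer at degree $\ell$ is
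$$1-\frac\gamma\alpha\lambda_\ell(k),\qquad\lambda_\ell(k)=\tfrac12\int_{-1}^1k(t)(1-t^2)P_\ell'(t)\,dt.$$
Let $m_\ell$ be the product of the multipliers over all layers.

**Proposition 3.** *If every $k$ is smooth on $[-1,1]$, then $Nv_\ell\to m_\ell^2$ and $\sup_{N,\ell}Nv_\ell<\infty$. Consequently,*
$$\lim_{N\to\infty}e_N=\frac1\delta\sum_{\ell\ge1}b_\ell m_\ell^2.\tag{8}$$
*For one layer, continuity of $k$ suffices for $Nv_\ell\to m_\ell^2$.*

*Proof.* Constants in this proof may depend on the layers. Put $\nu=\mu_X-\sigma$.

*One layer.* The output at $x$ is $\mathrm{LN}(\alpha x+Z(x))$, where $Z(x)=\int k(x\cdot y)(x-\gamma y)\,\nu(dy)$. If $\alpha<0$, compose the layer with the antipodal map. That map commutes with all layers and does not change $v_\ell$. The output is then
$$x+w[\nu](x)+O(|Z(x)|^2),\qquad w[\nu](x)=-\frac\gamma\alpha\int k(x\cdot y)\,\Pi_xy\;\nu(dy).$$
The field $k(x\cdot y)\Pi_xy$ is the gradient of a primitive of $k$ evaluated at $x\cdot y$. For $f\in\mathcal H_\ell$, integration by parts, Funk–Hecke and Legendre's equation give
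$$\sigma(\nabla f\cdot w[\nu])=-\frac\gamma\alpha\lambda_\ell(k)\,\nu(f).\tag{9}$$
Hence
$$\mu_Y(f)=m_\ell\,\nu(f)+\nu(\nabla f\cdot w[\nu])+O(\mu_X(|Z|^2)).$$
The middle term is a degenerate V-statistic with a bounded kernel, and $\mathbb E|Z(X_1)|^4=O(N^{-2})$. The last two terms thus have $L^2$ norm $O(1/N)$. This proves the one-layer claim.

*Several layers.* Let $\|\cdot\|_*$ be the dual norm of $C^2(S^2)$. It is dominated by the Hilbert norm of $H^{-2}$, in which Dirac masses are bounded. Thus $\mathbb E\|\nu\|_*^4\lesssim N^{-2}$.

Write $Y_i=\Phi(X_i;\mu_X)$. Each layer updates the map $\Phi$ by
$$\Phi\longmapsto\pm\mathrm{LN}\int G(\Phi(\cdot),\Phi(y))\,\mu(dy),\qquad G(x,y)=k(x\cdot y)(x-\gamma y).$$
This update is smooth from $C^2\times(C^2)^*$ to $C^2$ near $(\mathrm{id},\sigma)$. To see this, extend $G$ to a smooth periodic function on $\mathbb R^6$ and expand it in a Fourier series. The coefficients decay rapidly. Each term is a smooth function of $(\Phi,\mu)$ whose derivatives grow polynomially in the frequency. It follows that, for small $\|\nu\|_*$,
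$$\Phi(\cdot\,;\sigma+\nu)=\mathrm{id}+W[\nu]+O(\|\nu\|_*^2)\quad\text{in }C^2,\tag{10}$$
where $W$ is a bounded linear map into tangent fields.

Let $W_l$ be this field after $l$ layers, and put $\nu_l=\nu-(\operatorname{div}W_l)\sigma$. The chain rule gives $W_{l+1}=W_l+w[\nu_l]$. By (9), each layer multiplies $\nu_l(f)$ by its multiplier. Therefore
$$\mu_Y(f)=m_\ell\,\nu(f)+O(\|\nu\|_*^2).$$
Since $f$ is bounded, this also holds when $\|\nu\|_*$ is not small. Hence $Nv_\ell\to m_\ell^2$.

*Uniformity in $\ell$.* We may assume that $N$ is large. Condition on $\nu_0=N^{-1}\sum_{j\ge3}(\delta_{X_j}-\sigma)$, and suppose that $\|\nu_0\|_*\le c$ for a small constant $c$. The map $x\mapsto\delta_x$ is $C^1$ into $(C^2)^*$. By (10) and the smoothness of $\Phi$, the map $(X_1,X_2)\mapsto(Y_1,Y_2)$ equals
$$(x_1,x_2)\longmapsto\big(x_1+W[\nu_0](x_1),\;x_2+W[\nu_0](x_2)\big)$$
up to $O(\|\nu_0\|_*^2+N^{-1})$ in $C^1$. It is therefore a diffeomorphism, and the conditional density of $(Y_1,Y_2)$ is
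$$1-\operatorname{div}W[\nu_0](y_1)-\operatorname{div}W[\nu_0](y_2)+O(\|\nu_0\|_*^2+N^{-1}).$$
The linear terms have mean zero, and
$$\mathbb E\big[(1+\|\nu_0\|_*)\mathbf 1_{\|\nu_0\|_*>c}\big]=O(1/N).$$
So the law of $(Y_1,Y_2)$ is within $O(1/N)$ of $\sigma\otimes\sigma$ in total variation. By (6), $Nv_\ell=O(1)$ uniformly in $\ell$. Dominated convergence in (7) gives (8). ∎

### B.2 One layer

*Proof of Theorem 1, part 1.* Here $w[\nu]=\int K_\rho(\cdot,y)\,\nu(dy)$. By (3),
$$m_\ell=1-\tfrac12\int_{-1}^1p_\rho(t)P_\ell(t)\,dt.$$
The density $p_\rho$ concentrates at $t=1$ as $\rho\to0$. Thus $|m_\ell|\le2$ and $m_\ell\to0$. Apply dominated convergence to (8). ∎

*Proof of Theorem 1, part 2.* Suppose that the claim fails. By (7), Fatou's lemma and Propositions 2 and 3, there are log-concave $k_n>0$ and scalars $c_n$ such that, for every $\ell\ge1$,
$$c_n\lambda_\ell(k_n)\longrightarrow1=\tfrac12\int_{-1}^1(1+t)P_\ell'(t)\,dt.$$
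The case $\ell=1$ shows that $c_n>0$ eventually. The $P_\ell'$ span all polynomials, so the positive measures $c_nk_n(t)(1-t^2)\,dt$ converge weakly to $(1+t)\,dt$. For $|s|\le1/2$, it follows that
$$c_n\int_s^{s+1/4}k_n(t)\,dt\longrightarrow\int_s^{s+1/4}\frac{dt}{1-t}.$$
The left side is log-concave in $s$, being a convolution of log-concave functions. The right side is strictly log-convex, by Cauchy–Schwarz and the strict log-convexity of $1/(1-t)$. This is a contradiction. ∎

### B.3 Softmax depth

The bias cancels in softmax, so we take $k(t)=e^{\beta t}$. For $\beta>0$,
$$\lambda_\ell(k)=\frac{\ell(\ell+1)}\beta\,i_\ell(\beta),\qquad i_\ell(\beta)=\tfrac12\int_{-1}^1e^{\beta t}P_\ell(t)\,dt=\sqrt{\frac\pi{2\beta}}\,I_{\ell+1/2}(\beta)>0.$$
The modified Bessel functions satisfy $I_q(\beta)^2\ge I_{q-1}(\beta)I_{q+1}(\beta)$ for $q\ge1$ and $\beta>0$ [TN51]. Hence $\log i_\ell$ is concave in $\ell$.

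For a set $S$ of positive integers, write $\omega(S)=\sum_{\ell\in S}1/\ell$.

**Proposition 4.** *Suppose that $\psi(\ell)-\log(\ell(\ell+1))$ is a concave sequence. For every interval $I$ of length $\eta$ and every $n\ge1$,*
$$\omega\{\ell\ge n:\psi(\ell)\in I\}\le C(\eta+\sqrt\eta+1/n),$$
*with an absolute constant $C$.*

*Proof.* The increments $D_\ell=\psi(\ell+1)-\psi(\ell)$ satisfy, for $\ell\le j$,
$$D_\ell-D_j\ge\log(1+2/\ell)-\log(1+2/j)\ge\tfrac23(1/\ell-1/j).$$
In particular, $\psi$ is concave. The set in question is thus a union of at most two integer intervals $[p,q]$, on each of which $\psi$ is monotone. A singleton contributes at most $1/n$.

Otherwise put $x=\log((q-1)/p)$. If $\psi$ increases on $[p,q]$, then $D_{q-1}\ge0$ and
$$\eta\ge\tfrac23\sum_{\ell=p}^{q-1}\Big(\frac1\ell-\frac1{q-1}\Big)\ge\tfrac23(x-1+e^{-x}).$$
If it decreases, then $D_p\le0$ and
$$\eta\ge\tfrac23\sum_{\ell=p}^{q-1}\Big(\frac1p-\frac1\ell\Big)\ge\tfrac23(e^x-1-x).$$
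In both cases $x\lesssim\eta+\sqrt\eta$. Finally, $\omega([p,q])\le x+2/n$. ∎

*Proof of Theorem 1, part 3, lower bound.* Let $m_\ell^{(l)}$ be the multiplier of layer $l$. If $\beta=0$ or $\gamma=0$, it equals one for $\ell\ge2$. Otherwise, since $|i_\ell(-\beta)|=|i_\ell(\beta)|$, we have
$$|m_\ell^{(l)}|\ge|1-e^{\psi(\ell)}|$$
for a sequence $\psi$ as in Proposition 4. For $s>0$, the inequality $|1-e^\psi|<e^{-s}$ confines $\psi$ to an interval of length $\eta(s)=\log\coth(s/2)$. Hence, uniformly in the weights,
$$\omega\{\ell\ge2L:|m_\ell^{(l)}|<e^{-s}\}\lesssim\eta(s)+\sqrt{\eta(s)}+1/L.\tag{11}$$
Both $\eta$ and $\sqrt\eta$ are integrable on $(0,\infty)$.

Let $D=C_0\sqrt L$ and $A=2\log(2L)$. The integers in $[2L,2Le^D]$ have $\omega$-measure at least $D$. Remove those at which some layer has $|m_\ell^{(l)}|<e^{-A}$. Since $\eta(A)\lesssim L^{-2}$, (11) shows that the removed set has measure $O(1)$. For large $C_0$, the remaining set $S$ has $\omega(S)\ge D/2$.

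Integrating (11) over $0<s<A$ and summing over the layers gives
$$\sum_{\ell\in S}\frac1\ell\sum_{l=1}^L\log^+\frac1{|m_\ell^{(l)}|}\lesssim L(1+A/L)\lesssim L.$$
Some $\ell\in S$ therefore has $|m_\ell|\ge e^{-CL/D}$. For this degree, Proposition 2 gives $b_\ell\gtrsim(2Le^D)^{-2}$. The corresponding term of (8) is at least $e^{-C'\sqrt L}$. ∎

*Proof of Theorem 1, part 3, upper bound.* The ratio $q_\ell=i_\ell/i_0$ is the mean of $P_\ell(t)$ under the density proportional to $e^{\beta t}$ on $[-1,1]$. Under this density $\mathbb E(1-t)\le1/\beta$, so (4) gives
$$q_\ell\ge1-\frac{\ell(\ell+1)}{2\beta}.$$
Integration by parts in Legendre's equation gives
$$\ell(\ell+1)q_\ell=-\mathbb E\big[(\beta^2(1-t^2)-2\beta t)P_\ell(t)\big]\le4\beta.$$
Choose $\gamma=1/(4+q_1)$, so that $\alpha=4\gamma i_0$. The multiplier is then $1-\ell(\ell+1)q_\ell/(4\beta)$. It always lies in $[0,1]$, and it is at most $31/32$ when $\beta/4\le\ell(\ell+1)\le\beta$.

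Let $J=\lfloor\sqrt L\rfloor$. Use $J$ such layers at each of $\beta=4,4^2,\dots,4^J$, and set $\gamma=0$ in the remaining layers. By (8) and Proposition 2, the limiting excess is at most $(31/32)^{2J}+C2^{-\kappa J}$. ∎

## C The optimal rate on the sphere

Put $h=N^{-1/2}$, so that $Y_i=\mathrm{LN}(X_i+u_h(X_i))$. Fix a smooth radial $\phi:\mathbb R^3\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Write $\phi_\rho=\phi(\cdot/\rho)$. For $z\in S^2$, define
$$F_\rho(z)=\sum_i\phi_\rho(Y_i-z)-N\int\phi_\rho(x-z)\,\sigma(dx).$$
The integral does not depend on $z$.

**Proposition 5.** *For $h\le\rho\le1$ and $r=\rho/h$,*
$$\mathbb E\int F_\rho^2\,d\sigma\lesssim\log^2(2r).$$

*Proof.* Below, $\|\cdot\|_p$ is the probabilistic $L^p$ norm, and $\|\cdot\|_{p|x}$ is the same norm conditional on $X_1=x$. Only finitely many values of $p$ are needed.

*Step 1: moments of the displacement.* Symmetry gives $\int K_\rho(x,y)\,\sigma(dy)=0$. With $d=|x-y|$, the definition gives
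$$|K_\rho|\lesssim(\rho+d)^{-1},\qquad|\nabla_xK_\rho|\lesssim(\rho+d)^{-2},\qquad|K_h-K_\rho|\lesssim\rho^2d^{-3}.$$
For $D=\rho+|x-z|$, these bounds imply
$$\int|K_h(x,y)-K_\rho(z,y)|^2\,\sigma(dy)\lesssim\log(2D/h).\tag{12}$$
Indeed, on $|y-z|\le4D$ we bound the two terms separately. Elsewhere their difference is $O(D/|y-z|^2)$.

For independent centered vectors with $|\xi_j|\le M$, Rosenthal's inequality gives
$$\Big\|\sum_j\xi_j\Big\|_p\lesssim\Big(\sum_j\mathbb E|\xi_j|^2\Big)^{1/2}+M.$$
Consequently,
$$\|u_\rho(z)\|_p\lesssim h\sqrt{\log N},\qquad\|\nabla u_\rho(z)\|_p\lesssim\frac1r,\qquad\|u_h(x)-u_\rho(z)\|_p\lesssim h\sqrt{\log(2D/h)}.\tag{13}$$
The first and third bounds also hold conditionally on $X_1$, whose own contribution is $O(h)$.

We also need a bound for local sums. Suppose that the pairs $(X_i,a_i)$ are exchangeable, that $a_i\ge0$, and that $B\subset S^2$. Then
$$\Big\|\sum_i\mathbf 1_B(X_i)\,a_i\Big\|_p\lesssim(1+N\sigma(B))\sup_{x\in B}\|a_1\|_{2p|x}.\tag{14}$$
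To prove this, let $n_B$ count the inputs in $B$. The $p$th power of the sum is at most $n_B^{p-1}\sum_i\mathbf 1_B(X_i)a_i^p$. Its expectation is at most
$$N\sigma(B)\sup_{x\in B}\mathbb E[n_B^{p-1}a_1^p\mid X_1=x].$$
Now apply Cauchy–Schwarz and the moment bounds for a binomial variable.

*Step 2: a moving center.* Fix $z$ and put
$$\Theta(z)=\mathrm{LN}(z+u_\rho(z)),\qquad\zeta_i=(Y_i-X_i)-(\Theta(z)-z).$$
For $u\perp x$, we have $|\mathrm{LN}(x+u)-x-u|\le|u|^2/2$. Therefore $\zeta_i=u_h(X_i)-u_\rho(z)+\epsilon_i$, and (13) gives
$$\|\epsilon_1\|_{p|x}\lesssim h^2\log N,\qquad\|\zeta_1\|_{p|x}\lesssim h\sqrt{\log\big(2(\rho+|x-z|)/h\big)}.$$
Taylor's formula in $\mathbb R^3$ reads
$$\phi_\rho(Y_i-\Theta(z))=\phi_\rho(X_i-z)+\nabla\phi_\rho(X_i-z)\cdot\zeta_i+R_i,\tag{15}$$
where
$$|R_i|\lesssim\rho^{-2}|\zeta_i|^2\,\mathbf 1\{|X_i-z|\le2\rho+|\zeta_i|\}.$$
By (14), the inputs within $4\rho$ of $z$ contribute $O(\log(2r))$ to $\|\sum_iR_i\|_p$.

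For $j\ge2$, consider the shell $2^j\rho<|X_i-z|\le2^{j+1}\rho$. There the indicator forces $|\zeta_i|\ge2^{j-1}\rho$, so $|R_i|\lesssim8^{-j}\rho^{-5}|\zeta_i|^5$. By (14), this shell contributes $O(2^{-j}r^{-3}\log^{5/2}(2^jr))$. Summing over the shells gives
$$\Big\|\sum_iR_i\Big\|_p\lesssim\log(2r).\tag{16}$$
Since $\log N=2\log r+2\log(1/\rho)$, (14) also gives
$$\Big\|\sum_i\nabla\phi_\rho(X_i-z)\cdot\epsilon_i\Big\|_2\lesssim\rho\log N\lesssim\log(2r).\tag{17}$$
Applying (14) directly to the first two terms of (15) yields the crude bound
$$\|F_\rho(\Theta(z))\|_4\lesssim r^2.\tag{18}$$

*Step 3: cancellation.* Put $f(x)=\phi_\rho(x-z)$ and
$$G(x,y)=\nabla\phi_\rho(x-z)\cdot\big(K_h(x,y)-K_\rho(z,y)\big).$$
Then $\int G(x,y)\,\sigma(dy)=0$. The vector $\int\nabla\phi_\rho(x-z)\,\sigma(dx)$ is parallel to $z$, and hence orthogonal to $K_\rho(z,y)$. Integration by parts and (3) therefore give
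$$\overline G(y):=\int G(x,y)\,\sigma(dx)=\sigma(f)-(p_h*f)(y),$$
where $(p_h*f)(y)=\int p_h(x\cdot y)f(x)\,\sigma(dx)$.

Let $G^\circ(x,y)=G(x,y)-\overline G(y)$, which has mean zero in each variable. Apart from the sums in (16) and (17), $F_\rho(\Theta(z))$ equals
$$\sum_j(f-p_h*f)(X_j)+\frac1N\sum_{i,j}G^\circ(X_i,X_j).\tag{19}$$

We have $p_h\lesssim h^2/(h+d)^4$, so the mean angle under $p_h$ is $O(h)$. By (4), $1-P_\ell(\cos\theta)\le\theta\sqrt{\ell(\ell+1)}$. Hence
$$\|f-p_h*f\|_{L^2(\sigma)}\lesssim h\|\nabla f\|_{L^2(\sigma)}\lesssim h.$$
The first sum in (19) is thus centered and has variance $O(Nh^2)=O(1)$.

The off-diagonal part of the second term has second moment at most $2\|G\|_{L^2(\sigma\otimes\sigma)}^2$. By (12), this is $O(\log(2r))$. On the diagonal, $|\overline G|\le1$ and $|G(x,x)|\lesssim\rho^{-2}\mathbf 1\{|x-z|\le2\rho\}$. By (14), the diagonal part has $L^2$ norm $O(1)$. We conclude that
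$$\|F_\rho(\Theta(z))\|_2\lesssim\log(2r).\tag{20}$$

*Step 4: return to fixed centers.* The maps $z\mapsto\mathrm{LN}(z+tu_\rho(z))$, $0\le t\le1$, join the identity to $\Theta$. So $\Theta$ has degree one and is surjective. Its absolute Jacobian satisfies $J\le(1+|\nabla u_\rho|)^2\le4+4|\nabla u_\rho|^4$. The area formula and Cauchy–Schwarz give
$$\mathbb E\int F_\rho^2\,d\sigma\le\int\mathbb E\big[F_\rho(\Theta(z))^2J(z)\big]\,\sigma(dz)\lesssim\sup_z\Big(\|F_\rho(\Theta(z))\|_2^2+\|F_\rho(\Theta(z))\|_4^2\,\|\nabla u_\rho(z)\|_8^4\Big).$$
By (13), (18) and (20), this is $O(\log^2(2r)+1)$. ∎

*Proof of Theorem 2, part 1.* We first treat scales $\rho\le h$. For $y,y'\in S^2$,
$$\int\phi_\rho(y-z)\phi_\rho(y'-z)\,\sigma(dz)\lesssim\rho^2\mathbf 1\{|y-y'|\le4h\}\lesssim\frac{\rho^2}{h^2}\int\phi_{5h}(y-z)\phi_{5h}(y'-z)\,\sigma(dz).$$
Sum over all pairs of outputs and use Proposition 5 at scale $5h$. This gives
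$$\mathbb E\int F_\rho^2\,d\sigma\le\mathbb E\int\Big(\sum_i\phi_\rho(Y_i-z)\Big)^2\sigma(dz)\lesssim N\rho^2\qquad(\rho\le h).\tag{21}$$

At every scale, Funk–Hecke gives
$$\mathbb E\int F_\rho^2\,d\sigma=N^2\sum_{\ell\ge1}(2\ell+1)\,\widehat\phi_\rho(\ell)^2\,v_\ell,\qquad\widehat\phi_\rho(\ell)=\int\phi_\rho(x-z)P_\ell(x\cdot z)\,\sigma(dx).$$
If $\ell\le1/(2\rho)$, then (4) gives $P_\ell\ge1/2$ on the support of the integrand. Hence $\widehat\phi_\rho(\ell)\ge\rho^2/8$. Taking $\rho=1/(2\Lambda)$, we obtain
$$\sum_{1\le\ell\le\Lambda}(2\ell+1)v_\ell\lesssim\begin{cases}N^{-2}\Lambda^4\log^2(\sqrt N/\Lambda),&1\le\Lambda\le\sqrt N/2,\\ N^{-1}\Lambda^2,&\Lambda>\sqrt N/2.\end{cases}$$
For $1<s<2$, a dyadic summation yields
$$\mathbb E\|\mu_Y-\sigma\|_{H^{-s}}^2\asymp\sum_{\ell\ge1}\ell^{-2s}(2\ell+1)v_\ell\lesssim N^{-s}.$$
For the inclusion $S^2\subset\mathbb R^3$, the Legendre expansion of $|x-y|$ gives $b_\ell=4/((2\ell-1)(2\ell+3))$. The energy bound is therefore the case $s=3/2$. ∎

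## D The optimal rate for Student targets

The three rates in Theorem 2, part 2, are the orders of
$$\Gamma_N=N^{-3/2}\sum_{j=0}^J2^{j(1-a/2)},\qquad J=\lfloor a^{-1}\log_2N\rfloor.$$
We show that the layer achieves $O(\Gamma_N)$ and that every ensemble has energy distance at least $c\Gamma_N$. Both arguments use complex interpolation of Sobolev spaces and of weighted $L^2$ spaces [BL76].

### D.1 The upper bound

Let $\nu=\mu_Y-\sigma$ and $d_j=2^{-ja/2}$. Take a smooth partition of unity $1=\sum_{j\ge0}\chi_j(2^{-j}y)$. Here $\chi_0$ is supported in $|y|\le2$, and all other $\chi_j$ equal one function supported in $1/2\le|y|\le2$. Define
$$\nu_j=\chi_j\cdot(2^{-j}T_a)_\sharp\nu,\qquad w_j=\int\iota(2^jy)\,\nu_j(dy),\qquad A_j=2^{j/2}\|\nu_j\|_{H^{-3/2}(\mathbb R^2)}.$$
Then $\mathcal E^2(\widehat\mu,\eta_a)=\|\sum_jw_j\|^2$.

**Localization.** Let $S_jf=(\chi_jf)\circ(2^{-j}T_a)$, so that $\nu_j=S_j^*\nu$. The function $S_jf$ is supported in a cap of radius $O(d_j)$. On its support, derivatives of $2^{-j}T_a$ of order $q\le2$ are $O(d_j^{-q})$. The measure $(2^{-j}T_a)_\sharp\sigma$ has density $O(d_j^2)$ on the support of $\chi_j$. Thus
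$$\|S_jf\|_{H^q(S^2)}\lesssim d_j^{1-q}\|f\|_{H^q(\mathbb R^2)},\qquad q=0,2.$$
Choose $M\gtrsim d_j^{-2}$ rotations $R_1,\dots,R_M$ under which the preimages of this cap are disjoint. The operator
$$(f_n)_{n\le M}\longmapsto\sum_n(S_jf_n)\circ R_n$$
obeys the same bounds on $\ell^2(H^q)$ for $q=0,2$. By interpolation, its norm at $q=3/2$ is $O(d_j^{-1/2})$. Its adjoint therefore satisfies
$$\sum_{n\le M}\|S_j^*(R_n)_\sharp\nu\|_{H^{-3/2}}^2\lesssim d_j^{-1}\|\nu\|_{H^{-3/2}}^2.$$
All terms on the left have the same expectation. Theorem 2, part 1, now gives
$$\mathbb EA_j^2\lesssim2^jd_jN^{-3/2}.\tag{22}$$

**Almost orthogonality.** The measure $\nu_j$ is supported in $|y|\le2$. Testing it against cut-off exponentials gives
$$|\widehat\nu_j(0)|\lesssim\|\nu_j\|_{H^{-3/2}},\qquad|\widehat\nu_j(\xi)-\widehat\nu_j(0)|\lesssim|\xi|\,\|\nu_j\|_{H^{-3/2}}\quad(|\xi|\le1).$$
The definition of $\iota$ and scaling then give $\|w_j\|\lesssim A_j$.

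For $1\le j\le k-3$, put $\epsilon=2^{j-k}$. Then
$$2^{-j}\langle\iota(2^jy),\iota(2^ky')\rangle=|y|+\frac{|y'|-|y'-\epsilon y|}\epsilon.$$
Near the product of the two supports, every derivative of this kernel is bounded uniformly in $\epsilon\le1/8$. Hence
$$|\langle w_j,w_k\rangle|\lesssim2^{-|j-k|/2}A_jA_k.$$
The same bound holds for $|j-k|\le2$ by Cauchy–Schwarz. Treating $w_0$ separately and using (22), we obtain
$$\mathbb E\Big\|\sum_{j\le J}w_j\Big\|^2\lesssim\sum_{j\le J}\mathbb EA_j^2\lesssim\Gamma_N.$$

**The far tail.** For $j>J$, we have $d_j<h$. By (21) and rotation invariance, a cap $B$ of radius $d_j$ satisfies $\mathbb E[(\mu_Y+\sigma)(B)^2]\lesssim d_j^2/N$. A bounded number of such caps cover the support of $\chi_j\circ(2^{-j}T_a)$. Since $\|\iota(y)\|^2=2|y|$ and $a>1$,
$$\Big(\mathbb E\Big\|\sum_{j>J}w_j\Big\|^2\Big)^{1/2}\lesssim N^{-1/2}\sum_{j>J}2^{j(1-a)/2}\lesssim N^{-1+1/(2a)}.$$
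The square of this bound has the order of the last term of $\Gamma_N$. ∎

### D.2 The lower bound

We use the classical bump-function method for quadrature lower bounds, as in [HS05], on all annuli at once. Let $\mu$ be any $N$-point empirical measure.

On the annulus $2^j\le|y|<2^{j+1}$, the density of $\eta_a$ has order $2^{-j(a+2)}$. For $0\le j\le J$, place in this annulus a number of order $N2^{-ja}$ of disjoint squares $Q$, each of side
$$s_Q=c_0N^{-1/2}2^{j(1+a/2)}\le c_02^j.$$
Choose $c_0$ small enough that $\eta_a(Q)\le1/(2N)$. Let $Q'$ be the concentric square of half the side.

If $Q'$ contains an atom of $\mu$, let $\varphi_Q$ be a bump supported in $Q$ and equal to one on $Q'$. Otherwise let $\varphi_Q$ be supported in $Q'$ and equal to one on the concentric half of $Q'$. Take these bumps to be rescaled copies of two fixed smooth functions with values in $[0,1]$. In both cases, there is a sign $\epsilon_Q$ such that
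$$\epsilon_Q(\mu-\eta_a)(\varphi_Q)\gtrsim1/N.$$
Because the supports are disjoint, for any coefficients $c_Q$ we have
$$\Big\|\sum_Qc_Q\varphi_Q\Big\|_{\dot H^q}^2\lesssim\sum_Qc_Q^2\,s_Q^{2-2q},\qquad q=0,2.$$
Interpolation extends this bound to $q=3/2$. Take $c_Q=\epsilon_Qs_Q$ and apply (5):
$$\mathcal E^2(\mu,\eta_a)\gtrsim\frac{\big(N^{-1}\sum_Qs_Q\big)^2}{\sum_Qs_Q}=N^{-2}\sum_Qs_Q\asymp\Gamma_N.$$
This completes the proof of Theorem 2. ∎
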